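# Beating the Degree Bound for Targeting with Partial Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a simple undirected network with $n$ nodes, $m$ edges, degrees $d(v)$ and thresholds $1\le t(v)\le d(v)$. Cordasco, Gargano, Rescigno and Vaccaro showed that partial incentives of total cost at most $B=\sum_v \frac{t(v)(t(v)+1)}{2(d(v)+1)}$ suffice to influence the whole network, and that the optimal cost is very hard to approximate. We ask when one can pay substantially less than $B$, and whether this can be done efficiently whenever it is possible. We give a randomized polynomial time algorithm such that, if some solution costs at most $B-\varepsilon m$, its output has expected cost at most $B-\Omega(\varepsilon^{25})m$. For directed networks, such a guarantee is Unique-Games-hard. We also determine the networks whose optimum equals $B$ and, when the average degree tends to infinity, those whose optimum is $B-o(m)$.

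**Keywords:** Social Networks; Partial Incentives; Advantage over Random; Semidefinite Programming

## 1 Introduction

A firm that promotes a product by offering discounts can ignore the structure of its market. It can approach the customers in random order and give each one just enough to make up for the friends who have not yet bought. The expected cost of this campaign is exactly the general upper bound for Targeting with Partial Incentives proved in [6]. So to ask whether that bound can be beaten is to ask whether knowledge of the network is worth anything to the firm. We describe the networks in which it is, and show how to exploit it in polynomial time.

### 1.1 The Model

An *instance* is a simple undirected graph $G=(V,E)$, with $n$ vertices and $m$ edges, together with integer thresholds $1\le t(v)\le d(v)$. A vertex that receives an integer incentive $s(v)\ge0$ becomes active once $t(v)-s(v)$ of its neighbors are active. The vector $\mathbf s$ is a *target vector* if all vertices eventually become active.

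> **Targeting with Partial Incentives (TPI).**
> **Instance:** A graph $G$ with thresholds $t$.
> **Problem:** Find a target vector of minimum cost $\sum_v s(v)$.

We denote the minimum by $\mathrm{OPT}$. Given an order of $V$, let $b(v)$ be the number of neighbors that precede $v$. Then $s(v)=(t(v)-b(v))^+$ is a target vector, and we call its cost the *cost of the order*. Sorting the vertices by activation round shows that some order has cost $\mathrm{OPT}$ (see also [5, Proposition 3.1]). Our algorithms therefore output orders.

In a uniformly random order, $b(v)$ is uniform on $\{0,\dots,d(v)\}$. Hence the expected cost is the *degree bound*
$$B=\sum_{v\in V}\frac{t(v)(t(v)+1)}{2(d(v)+1)}\le m .$$
The *gain* of an order is $B$ minus its cost.

The algorithm of [6], which we call **Greedy**, always has nonnegative gain. It fills the order from the last position to the first. At each step it deletes a vertex of the current graph that maximizes
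$$x(v)=\sqrt{\frac{t(v)(t(v)+1)}{d(v)(d(v)+1)}}\ \text{ if } t(v)<d(v),\qquad x(v)=1\ \text{ otherwise},$$
where $d$ is the current degree. Greedy can miss almost all of the available gain.

**Example 1.** Give all vertices the same large threshold $t$, and let $q=2t+1$ and $\ell=\lfloor\sqrt q\rfloor$. Join two elements of $\mathbb Z_{\ell q}$ if their cyclic distance is at most $t$ or if they are congruent modulo $q$. Then $m\sim2\ell t^2$ and $B\sim m/4$. The natural order costs at most $t(t+1)/2=o(m)$.

Since the thresholds are equal, Greedy may delete any vertex of minimum degree. Each residue class is a clique, and each vertex has exactly one neighbor in every other class. So Greedy may delete the classes one after another. A vertex in the $i$-th class of the resulting order has fewer than $i+\ell$ earlier neighbors. This execution costs at least $\ell\sum_{i\ge1}(t-i-\ell)^+=B-o(m)$.

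### 1.2 Related Works

Partial incentives were studied for influence maximization by Demaine et al. [7]. The closest work to ours is [6]. It proves the bound $B$, the optimality of Greedy on trees and complete graphs, and the hardness of approximating $\mathrm{OPT}$ within $O(2^{\log^{1-\epsilon}n})$.

Ehard and Rautenbach [9] solved TPI for bounded treewidth and proved it hard for planar and chordal graphs. Feige and Kogan [10] obtained approximation ratios $O(n)$ in general and $\tilde O(\sqrt n)$ for majority thresholds. They also solved the instances that vanish under repeated deletion of vertices with $t(v)\ge d(v)$, and we use this deletion rule. Como, Durand and Fagnani [5] gave bounds based on connectivity, and Borsik and Madarasi [2] studied other convex functions of the numbers $b(v)$. To our knowledge, the quantity $B-\mathrm{OPT}$ has not been studied.

Measuring an algorithm by its advantage over a random solution goes back to Håstad and Venkatesh [13]. For ordering problems, positive results are known under bounded occurrence [12], or with a loss that grows with $n$ [3]. In general, beating the random order is Unique-Games-hard for every ordering constraint problem of constant arity [11].

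This hardness applies to TPI in *directed* networks. If thresholds equal indegrees, then the cost of an order is its number of backward arcs, and a random order costs $m/2$ on average. By [11], it is Unique-Games-hard to pay less than $(\frac12-\varepsilon)m$ even when $\varepsilon m$ suffices.

### 1.3 Our Results

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For $0<\varepsilon\le1$, put $\beta(\varepsilon)=\varepsilon^4/\log_2^3(2/\varepsilon)$.

Our main result, Theorem 4, shows that undirected networks escape this hardness. We give a randomized polynomial time algorithm that has the following features on every instance with $\mathrm{OPT}\le B-\varepsilon m$.

1. Its expected gain is $\Omega(\varepsilon^{25})m$.
2. Its expected gain is also at least $\Omega(\beta(\varepsilon))m-n$, which is better when the average degree is large.

We do not claim that the exponents are optimal.

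In Section 2 we sharpen the analysis of Greedy. The degree bound equals $\sum_{uv\in E}\frac12(x(u)^2+x(v)^2)$, and we replace each arithmetic mean by a geometric mean. From this we derive an algorithm for sparse networks, and we find all instances with $\mathrm{OPT}=B$.

In Section 3 we bias the random order by means of a semidefinite program. In Section 4 we prove that, up to an additive $O(n)$, either this method or Greedy gains a multiple of $m$, unless the network is *flat*. Roughly, a flat network splits into almost disconnected parts. On each part $t(v)/d(v)$ is almost constant, and either this constant is close to $0$ or $1$, or the part contains no community. In a flat network no order has a substantial gain. Section 5 combines these results.

## 2 A Sharper Bound for Greedy

In subgraphs, thresholds may exceed degrees. We still write $B(H)$ for the expected cost of a uniformly random order of $H$, so that
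$$B(H)=\sum_v\Big((t(v)-d(v))^++\tfrac12d(v)x(v)^2\Big),$$
with $d$ and $x$ computed in $H$.

**Theorem 1.** *For any graph $H$ with positive integer thresholds, Greedy returns an order of cost at most*
$$\Phi(H)=\sum_v(t(v)-d(v))^++\sum_{uv\in E(H)}x(u)x(v)=B(H)-\frac12\sum_{uv\in E(H)}(x(u)-x(v))^2 .$$

**Proof.** Let $w$ maximize $x$. It is placed last and receives $(t(w)-d(w))^+$. By induction, it suffices to show that deleting $w$ lowers $\Phi$ by at least this amount. The deletion removes this term, and it removes $x(u)x(w)$ for each neighbor $u$ of $w$. We show that the latter terms pay for all increases.

If a neighbor $u$ has $t(u)\ge d(u)$, then $x(u)$ remains $1$, and the first sum grows by $1=x(u)x(w)$.

If a neighbor $u$ has $t(u)<d(u)$, then its term in the first sum remains $0$, and $x(u)$ is multiplied by $r_u=\sqrt{(d(u)+1)/(d(u)-1)}$. Put $r_v=1$ for all other vertices. The term of a surviving edge $uv$ grows by
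$$x(u)x(v)(r_ur_v-1)\le x(u)x(v)\Big(\frac{r_u^2-1}2+\frac{r_v^2-1}2\Big).$$
Charge the two summands to $u$ and $v$ respectively. A vertex $u$ with $r_u>1$ is charged $d(u)-1$ times, each time at most $x(u)x(w)/(d(u)-1)$. Its total charge is at most $x(u)x(w)$. ∎

Theorem 1 gives no gain if $x$ is constant. However, deleting a few random vertices makes $x$ fluctuate. A *uniform clique* is a complete graph whose thresholds are all equal. An instance is *reduced* if $t(v)<d(v)$ for all $v$ and no component is a uniform clique.

> **Algorithm Split($G$)**
> 1. Let $D=\lceil4m/n\rceil$. Put each vertex in a set $Z$ independently with probability $1/D$.
> 2. Order $G-Z$ by Greedy, and append $Z$ in uniformly random order.

**Theorem 2.** *On any reduced instance, Split has expected gain $\Omega((n/m)^6)m$.*

**Proof.** If $G-Z$ were ordered uniformly at random, the whole order would be uniform. The incentives of $Z$ do not depend on the order of $G-Z$. By Theorem 1, the expected gain is therefore at least
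$$\tfrac12\,\mathbb E\sum_{uv\in E(G-Z)}(x(u)-x(v))^2,$$
with $x$ computed in $G-Z$.

All degrees in $G$ are at least $2$, so $D\ge4$. At least $n/2$ vertices have degree at most $D$. It suffices to find, at each such vertex $u$, an edge that contributes $\Omega(D^{-5})$ to this expectation.

We use two facts. If $1\le t<d$, then $x\ge1/d$. In that case, losing one neighbor multiplies $x$ by a factor between $1+1/d$ and $1+1/(d-1)$.

Write $N[\cdot]$ for closed neighborhoods. Since the instance is reduced, $u$ has a neighbor $v$ with $N[v]\neq N[u]$ or $t(v)\ne t(u)$.

*Case 1: $d_G(v)\le4D$.* Let $Y=N[u]\cup N[v]$. The event $Z\cap Y=\emptyset$, and each event $Z\cap Y=\{w\}$ with $w\in Y$, has probability $\Omega(1/D)$.

If $N[u]=N[v]$, then the thresholds differ, and $|x(u)-x(v)|\ge1/(D+1)$ when $Z\cap Y=\emptyset$. Otherwise, choose $w\notin\{u,v\}$ adjacent to exactly one of $u,v$. The values of $x(u)-x(v)$ in the two events differ by at least $(4D)^{-2}$. So in one of them $|x(u)-x(v)|=\Omega(D^{-2})$.

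*Case 2: $d_G(v)>4D$.* Fix $3D$ neighbors of $v$ outside $N[u]$. By Markov's inequality, with probability at least $2/5$, at least $2D$ of them avoid $Z$. Condition on any such value of $Z\setminus N[u]$, and choose a neighbor $w\neq v$ of $u$.

The events $Z\cap N[u]=\emptyset$ and $Z\cap N[u]=\{w\}$ each have probability $\Omega(1/D)$. Passing from the first to the second multiplies $x(u)$ by some $r\ge1+1/D$, and $x(v)$ by some $r'\in[1,1+1/(2D)]$. With $x$ evaluated in the first event,
$$\big(rx(u)-r'x(v)\big)-r'\big(x(u)-x(v)\big)=(r-r')x(u)\ge\frac1{2D^2}.$$
Again, in one of the two events the difference along $uv$ has absolute value $\Omega(D^{-2})$. ∎

**Corollary 1.** *An instance has $\mathrm{OPT}=B$ if and only if every component is a uniform clique or has $t(v)=d(v)$ at all its vertices.*

**Proof.** In such components all orders have the same cost. Conversely, if a component attains its degree bound, then $x$ is constant on it by Theorem 1. Either $x=1$, so that $t=d$, or $t<d$ throughout, and then Theorem 2 forces a uniform clique. ∎

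## 3 The Algorithm for Tilted Orders

Let $\mu(v)=d(v)/2m$ and $\langle f,g\rangle=\sum_v\mu(v)f(v)g(v)$, with norm $\|\cdot\|$. Let $Pf(v)$ be the average of $f$ over the neighbors of $v$. The operator $P$ is self-adjoint and has spectrum in $[-1,1]$. Define
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac1{2m}\sum_{uv\in E}(f(u)-f(v))^2,$$
$$\mathcal Q(f)=\langle Pf,(I-P)f\rangle=\mathcal E(f)-\|(I-P)f\|^2 .$$
The form $\mathcal Q$ is positive on eigenvectors whose eigenvalue lies strictly between $0$ and $1$. Informally, it detects communities that are distinct but still in contact.

Let $\alpha(v)=t(v)/d(v)$. Then
$$B=m\|\alpha\|^2+\sum_v\sigma(v),\qquad \sigma(v)=\frac{t(v)(d(v)-t(v))}{2d(v)(d(v)+1)}\in[0,\tfrac18].\tag{1}$$
Since $0\le x-\alpha\le1/d$, we have $\mathcal E(\alpha)\le2\mathcal E(x)+4\|x-\alpha\|^2\le2\mathcal E(x)+2n/m$. By Theorem 1,
$$\text{the gain of Greedy is at least } m\,\mathcal E(x)\ge\tfrac12m\,\mathcal E(\alpha)-n.\tag{2}$$

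For $0<\delta\le1/16$, let $V_\delta=\{v:3\delta\le\alpha(v)\le1-3\delta\}$. A function $f:V\to[-1,1]$ is *admissible* if it vanishes outside $V_\delta$. Let $q_\delta$ be the maximum of $\mathcal Q$ over admissible functions. With $\delta$ we associate the parameters
$$\eta=\delta^2,\qquad k=\lceil15\ln(1/\eta)\rceil,\qquad\phi=\eta/k,\qquad\gamma=\eta\phi^2=\eta^3/k^2,$$
and the function $\omega(\tau)=\min\{\tau/2,(1-\tau)/2,\delta\}$ on $[0,1]$. Write $\mathcal Q(f)=\sum_{u,v}M_{uv}f(u)f(v)$.

> **Algorithm Tilt($G$)**
> 1. Compute the Greedy order.
> 2. For each $\delta=2^{-j}$ with $4\le j\le4+\lceil\log_2m\rceil$:
>    - (a) Maximize $\sum_{u,v}M_{uv}\,\mathbf y_u\cdot\mathbf y_v$, within additive error $\gamma/2$, over vectors of length at most $1$ with $\mathbf y_v=0$ for $v\notin V_\delta$.
>    - (b) Draw a standard Gaussian vector $\mathbf g$ and put $T=2\sqrt{\ln(16/\gamma)}$. Let $f(v)$ be $\mathbf y_v\cdot\mathbf g/T$, truncated to $[-1,1]$.
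>    - (c) Draw independent times $X_v\in[0,1]$ with $\Pr[X_v\le\tau]=\tau+f(v)\omega(\tau)$, and sort $V$ by time.
> 3. Return the cheapest order found.

Step (a) is a semidefinite program, so Tilt runs in polynomial time. We first analyze step (c), and then step (b).

**Lemma 1.** *Let $f$ be a random admissible function such that $f$ and $-f$ have the same distribution. The order of step (c) has expected gain at least $m\delta^2\,\mathbb E\mathcal Q(f)-n/4$.*

**Proof.** Fix $f$ and a vertex $v$. Write $t,d,\alpha$ for the values at $v$, and put $y=Pf(v)$.

Given $X_v$, the number $b(v)$ is a sum of $d$ independent indicators with total mean $dp$, where $p=X_v+y\,\omega(X_v)$. Among such sums, the binomial maximizes the expectation of every convex function [14, Theorem 3]. So the conditional expected incentive of $v$ is at most $\psi(p)=\mathbb E(t-\mathrm{Bin}(d,p))^+$.

The function $\psi(p)-(t-dp)^+$ is nonnegative by Jensen's inequality. Its integral over $[0,1]$ is $\sigma(v)$, because a binomial variable with uniform parameter is uniform on $\{0,\dots,d\}$. Since $|\omega'|\le1/2$, the random variable $p$ has density at most $3$. The expected incentive of $v$ is thus at most
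$$d\,\mathbb E(\alpha-p)^++3\sigma(v).\tag{3}$$

Let $\tau(z,y)$ solve $\tau+y\omega(\tau)=z$. Then $\Pr[p\le z]=z+(f(v)-y)\,\omega(\tau(z,y))$. Integrating over $z\in[0,\alpha]$ gives
$$2\,\mathbb E(\alpha-p)^+=\alpha^2+(f(v)-y)J_v(y),\qquad J_v(y)=2\int_0^{\xi}\omega+y\,\omega(\xi)^2,$$
where $\xi=\tau(\alpha,y)$. The function $J_v$ is continuous and piecewise smooth. From $(1+y\omega'(\xi))\,\partial_y\xi=-\omega(\xi)$ we get $J_v'(y)=-\omega(\xi)^2$. There are two cases.

- If $v\in V_\delta$, then $\xi=\alpha-y\delta$ and $\omega(\xi)=\delta$ for all $y\in[-1,1]$. Hence $J_v(y)=J_v(0)-\delta^2y$.
- If $v\notin V_\delta$, then $f(v)=0$, and $-y(J_v(y)-J_v(0))\le\delta^2y^2$ because $\omega\le\delta$.

In both cases,
$$2\,\mathbb E(\alpha-p)^+\le\alpha^2+(f(v)-y)J_v(0)-\delta^2y\,(f(v)-y).$$
The middle term is linear in $f$, so it vanishes when we average over $f$. Multiply by $d/2=m\mu(v)$ and sum over $v$. By (3), the expected cost is at most $m\|\alpha\|^2-m\delta^2\,\mathbb E\mathcal Q(f)+3\sum_v\sigma(v)$. The claim follows from (1). ∎

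Step (b) is the truncated Gaussian rounding of Charikar and Wirth [4].

**Lemma 2.** *If $q_\delta\ge\gamma$, then the function of step (b) satisfies $\mathbb E\mathcal Q(f)=\Omega(\gamma/k)$.*

**Proof.** Put $z(v)=\mathbf y_v\cdot\mathbf g$. Then $\mathbb E\mathcal Q(z)\ge q_\delta-\gamma/2\ge\gamma/2$. Each $z(v)$ is a centered Gaussian of variance at most $1$, so $\mathbb E\|z-Tf\|^2\le e^{-T^2/2}$.

The operator $P(I-P)$ has norm at most $2$, so $|\mathcal Q(z)-\mathcal Q(Tf)|\le4\|z\|\,\|z-Tf\|$. The right side has expectation at most $4e^{-T^2/4}=\gamma/4$. Hence $\mathbb E\mathcal Q(f)\ge\gamma/(4T^2)$, and $T^2=O(k)$. ∎

## 4 Flat Networks

An instance is *$\varepsilon$-flat* if $V$ has a partition into sets $V_0,V_1$ (possibly empty) and $T_1,\dots,T_s$ with the following properties.

- **(F1)** At most $\varepsilon m$ edges join different parts.
- **(F2)** We have $\alpha^2\le\varepsilon$ on $V_0$ and $(1-\alpha)^2\le\varepsilon$ on $V_1$.
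- **(F3)** If $\alpha_i$ is the $\mu$-average of $\alpha$ on $T_i$, then $\sum_i\sum_{v\in T_i}\mu(v)|\alpha(v)-\alpha_i|\le\varepsilon$.
- **(F4)** For all functions $h_i:V\to[0,1]$ vanishing outside $T_i$, with $a_i=\langle h_i,1\rangle/\mu(T_i)$,
$$\sum_i\langle h_i,Ph_i\rangle\le\sum_ia_i^2\,\mu(T_i)+\varepsilon .$$

Property (F4) says that, up to a small total error, a set holding a fraction $a$ of the degree sum of its part spans at most a fraction $a^2$ of its edges. It holds with the single part $V$ whenever the second largest eigenvalue of $P$ is at most $\varepsilon$. So good expanders and complete multipartite graphs are flat when $\alpha$ is constant.

**Lemma 3.** *An $\varepsilon$-flat instance has $\mathrm{OPT}\ge B-6\varepsilon m-n/8$.*

**Proof.** Fix an order. Let $h_i$ equal $1$ on an initial segment of $T_i$, take a value in $[0,1]$ at the next vertex of $T_i$, and vanish elsewhere. Choose it so that $a_i=\alpha_i$. Put $h=\mathbf 1_{V_1}+\sum_ih_i$.

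The cost $C$ of the order is at least $\sum_vh(v)(t(v)-b(v))$. An edge $uv$ contributes to $\sum_vh(v)b(v)$ the value of $h$ at its later end. This value is at most $1$, and it equals $h(u)h(v)$ if both ends lie in the same part. By (F1) and (F4),
$$\frac Cm\ge\sum_{v\in V_1}\mu(v)(2\alpha(v)-1)+\sum_i\big(2\langle h_i,\alpha\rangle-\alpha_i^2\mu(T_i)\big)-2\varepsilon .$$
By (F2), the first sum is at least $\sum_{v\in V_0\cup V_1}\mu(v)\alpha(v)^2-\varepsilon$. The $i$-th term of the second sum equals
$$\sum_{v\in T_i}\mu(v)\Big(\alpha(v)^2-(\alpha(v)-\alpha_i)^2+2h_i(v)(\alpha(v)-\alpha_i)\Big).$$
Thus (F3) gives $C/m\ge\|\alpha\|^2-6\varepsilon$, and (1) completes the proof. ∎

The next lemma is the main step. Recursively cutting along sparse cuts would lose a factor $\log n$. We avoid this loss by removing smallest non-expanding sets and smoothing with the random walk, an idea used by Kun [15] for bounded degree graphs.

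**Lemma 4.** *Let $0<\delta\le1/16$. If $\mathcal E(\alpha)\le\eta\gamma/k$ and $q_\delta\le\gamma$, then the instance is $O(\eta)$-flat.*

**Proof.** *Step 1: the partition.* For $\theta\in[4\delta,5\delta]$, let $V_0=\{\alpha<\theta\}$, $V_1=\{\alpha>1-\theta\}$ and $W=V\setminus(V_0\cup V_1)$. Then (F2) holds with $25\eta$.

For uniform $\theta$, an edge $uv$ joins two of these sets with probability at most $2|\alpha(u)-\alpha(v)|/\delta$. So we can fix $\theta$ such that the fraction of such edges is at most $2\sqrt{2\mathcal E(\alpha)}/\delta=O(\phi)$.

Write $e(\cdot,\cdot)$ for the number of edges between two sets, and let $R_1=W$. While $R_i\ne\emptyset$, choose a nonempty $T_i\subseteq R_i$ of minimum measure $\mu(T_i)$ subject to
$$e(T_i,R_i\setminus T_i)\le\phi\sum_{v\in T_i}d(v),\tag{4}$$
and put $R_{i+1}=R_i\setminus T_i$. Such a set exists, since $R_i$ itself qualifies. Summing (4) shows that $O(\phi)m$ edges in all join different parts. This gives (F1).

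*Step 2: smoothing.* Let $w:V\to[-1,1]$ vanish outside $W$. Let $F=Aw$, where $A$ is any convex combination of $I,P,\dots,P^k$. Put $\rho=F\,\mathbf 1_{V\setminus V_\delta}$.

For a stationary random walk $v_0,v_1,\dots$ we have
$$\mathbb E(\alpha(v_0)-\alpha(v_j))^2=2\langle\alpha,(I-P^j)\alpha\rangle\le2j\,\mathcal E(\alpha),$$
because $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$. A value of $\alpha$ on $W$ and a value outside $V_\delta$ differ by at least $\delta$. Using $F^2\le A\mathbf 1_W$, we obtain
$$\|\rho\|^2\le\max_{j\le k}\Pr[v_0\notin V_\delta,\ v_j\in W]\le2k\,\mathcal E(\alpha)/\delta^2\le2\gamma .$$
The function $F-\rho$ is admissible, so $\mathcal Q(F-\rho)\le\gamma$. Expanding this gives
$$\mathcal Q(F)\le\gamma+2\|(I-P)F\|\,\|\rho\|+2\|\rho\|^2 .$$
The middle term is at most $4\|\rho\|$, and also at most $\|(I-P)F\|^2+\|\rho\|^2$. Consequently,
$$\mathcal Q(F)\le O(\sqrt\gamma)\qquad\text{and}\qquad\mathcal E(F)-2\|(I-P)F\|^2\le7\gamma.\tag{5}$$

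Let $L=((I+P)/2)^k$. For $\lambda\ge3/4$ we have $(1-\lambda)-2(1-\lambda)^2\ge(1-\lambda)/2$. For $\lambda<3/4$ we have $((1+\lambda)/2)^{2k}\le(7/8)^{2k}\le\eta^4=O(\gamma)$. Expanding $w$ in eigenvectors of $P$, the second inequality of (5) with $A=L$ yields
$$\mathcal E(Lw)=O(\gamma).$$

On $[-1,1]$ we also have $\lambda(1-\lambda^2)\le\lambda(1-\lambda)(1+\lambda)^2$. Hence
$$\lambda=\lambda^{2k+1}+\sum_{j=0}^{k-1}\lambda^{2j}\lambda(1-\lambda^2)\le\Big(\frac{1+\lambda}2\Big)^{2k}+4\sum_{j=0}^{k-1}\Big(\lambda^j\,\frac{1+\lambda}2\Big)^2\lambda(1-\lambda).$$
Apply the first inequality of (5) with $A=P^j(I+P)/2$ for each $j<k$. Since $k\sqrt\gamma\le\eta$, we get
$$\langle w,Pw\rangle\le\|Lw\|^2+O(\eta).$$

Now take any functions $h_i$ as in (F4), and let $w=\sum_i\pm h_i$ with independent uniform signs. The cross terms have mean zero, so
$$\sum_i\mathcal E(Lh_i)=O(\gamma),\qquad\sum_i\langle h_i,Ph_i\rangle\le\sum_i\|Lh_i\|^2+O(\eta).\tag{6}$$

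*Step 3: property (F4).* Let $g_i=(Lh_i-a_i)^+\mathbf 1_{R_i}$. Since $Lh_i\ge0$ and $\langle Lh_i,1\rangle=a_i\mu(T_i)$, the support of $g_i$ has measure less than $\mu(T_i)$. By the choice of $T_i$, every nonempty subset of this support violates (4).

We now use the standard proof of Cheeger's inequality [8]. Integrating over the level sets of $g_i^2$ and applying Cauchy–Schwarz gives
$$\phi\|g_i\|^2\le\frac1{2m}\sum_{uv\in E(G[R_i])}|g_i(u)^2-g_i(v)^2|\le\sqrt{2\mathcal E(Lh_i)}\ \|g_i\| .$$
By (6), $\sum_i\|g_i\|^2=O(\gamma/\phi^2)=O(\eta)$. The same bound holds for the functions $g_i'$ obtained in this way from $\mathbf 1_{T_i}-h_i$.

On $T_i$ we have
$$|Lh_i-a_i|\le g_i+g_i'+(1-L\mathbf 1_{T_i}).$$
Each step of the stationary lazy walk changes part with probability $O(\phi)$. Therefore
$$\sum_i\sum_{v\in T_i}\mu(v)\big(1-L\mathbf 1_{T_i}(v)\big)=\sum_i\sum_{v\notin T_i}\mu(v)L\mathbf 1_{T_i}(v)=O(k\phi)=O(\eta).$$
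Together with $0\le Lh_i\le L\mathbf 1_{T_i}\le1$, these estimates give $\sum_i\|Lh_i-a_i\mathbf 1_{T_i}\|^2=O(\eta)$. Moreover, $\langle Lh_i,\mathbf 1_{T_i}\rangle\le a_i\mu(T_i)$ implies
$$\|Lh_i\|^2\le a_i^2\mu(T_i)+\|Lh_i-a_i\mathbf 1_{T_i}\|^2 .$$
Now (6) gives (F4) with error $O(\eta)$.

*Step 4: property (F3).* For $z\in[0,1]$, apply (F4) to the indicators $h_i$ of the sets $S_i=\{v\in T_i:\alpha(v)\le z\}$. Here $\langle h_i,Ph_i\rangle=a_i\mu(T_i)-e(S_i,V\setminus S_i)/2m$. Using (F1), we get
$$\sum_ia_i(1-a_i)\mu(T_i)\le\frac{e(\{\alpha\le z\},\{\alpha>z\})}{2m}+O(\eta).$$
Integrate over $z$. The right side becomes at most $\sqrt{\mathcal E(\alpha)}+O(\eta)=O(\eta)$. The left side becomes $\frac12\sum_i\mu(T_i)\,\mathbb E|\alpha(u_i)-\alpha(u_i')|$, where $u_i,u_i'$ are drawn independently from $\mu$ conditioned on $T_i$. By Jensen's inequality, this is at least half of the sum in (F3). ∎

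**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every instance and every $0<\varepsilon\le1$.*

1. *If the instance is $\varepsilon$-flat, then no order has gain more than $6\varepsilon m+n/8$.*
2. *Otherwise, Tilt has expected gain at least $c\,\beta(\varepsilon)m-n$.*

*In particular, a sequence of instances with $n=o(m)$ has $\mathrm{OPT}=B-o(m)$ if and only if it is $o(1)$-flat.*

**Proof.** Part 1 is Lemma 3. For part 2, let $K$ be the constant hidden in Lemma 4. Take the largest $\delta=2^{-j}$ with $j\ge4$ and $K\delta^2\le\varepsilon$. Then $\eta\gamma/k=\eta^4/k^3=\Theta(\beta(\varepsilon))$.

If $j$ lies beyond the range used by Tilt, then $m\eta\gamma/k\le1$. In that case the claim holds because Greedy has nonnegative gain.

Otherwise, Lemma 4 gives $\mathcal E(\alpha)>\eta\gamma/k$ or $q_\delta>\gamma$. In the first case, (2) proves the claim. In the second case, the function of step (b) is admissible and symmetrically distributed, so Lemmas 1 and 2 give expected gain at least $\Omega(\eta\gamma/k)m-n/4$. ∎

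## 5 General Networks

It remains to remove the additive term $n$. It matters only in sparse networks, where Theorem 2 applies.

> **Algorithm Beat($G$)**
> 1. While some vertex has threshold at least its current degree, delete it and put it in the last free position.
> 2. Delete the components that are uniform cliques and put them in the last free positions. Call the remaining graph $G'$.
> 3. If $G'$ is nonempty, fill the remaining positions with the cheaper of Tilt($G'$) and Split($G'$).
> 4. Return the cheaper of this order and Tilt($G$).

**Theorem 4.** *Beat runs in randomized polynomial time, and its output always has cost at most $B$. There is an absolute constant $c>0$ such that, for every instance with $\mathrm{OPT}\le B-\varepsilon m$ and $\varepsilon>0$, its expected cost is at most*
$$B-\max\big\{c\,\varepsilon^{25}m,\ \ c\,\beta(\varepsilon)m-n\big\}.$$

**Proof.** The Greedy order is among the candidates, so the cost never exceeds $B$. Also $\varepsilon\le1$, because $B\le m$.

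We first show that, for an absolute constant $0<c_1\le1$,
$$\mathrm{OPT}\le B-\varepsilon m\ \Longrightarrow\ \text{Tilt has expected gain at least }c_1\beta(\varepsilon)m-n.\tag{7}$$
This is trivial if $n\ge\varepsilon m$. Otherwise the instance is not $(\varepsilon/12)$-flat, by part 1 of Theorem 3, and part 2 applies. This proves the second bound.

For the first bound, consider a vertex $v$ with $t(v)\ge d(v)$, and an order in which $v$ has $j$ later neighbors. Moving $v$ to the end lowers its incentive by exactly $j$. It raises the incentive of each of these neighbors by at most $1$, so the cost does not increase.

Let $\kappa$ be the total incentive of the vertices deleted in steps 1 and 2. Apply the observation repeatedly, both to an optimal order and to a uniformly random one. Since all orders of a uniform clique have the same cost, we obtain
$$\mathrm{OPT}(G)=\kappa+\mathrm{OPT}(G'),\qquad \Delta_0:=B(G)-\kappa-B(G')\ge0 .$$
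Put $\Delta'=B(G')-\mathrm{OPT}(G')$, so that $\Delta_0+\Delta'\ge\varepsilon m$. The order of step 3 gains $\Delta_0$ plus its gain on $G'$, which is nonnegative. We are done if $\Delta_0\ge\varepsilon m/2$.

Otherwise $\Delta'\ge\varepsilon m/2$. Then $G'$ is a nonempty reduced instance, say with $n'$ vertices and $m'$ edges, and $\varepsilon'=\Delta'/m'$ lies in $[\varepsilon/2,1]$. We distinguish two cases.

- If $n'\le c_1\beta(\varepsilon')m'/2$, then by (7) Tilt($G'$) has expected gain at least $c_1\beta(\varepsilon')m'/2$.
- If $n'>c_1\beta(\varepsilon')m'/2$, then by Theorem 2 Split($G'$) has expected gain $\Omega(\beta(\varepsilon')^6)m'$.

Since $\beta(\varepsilon')\ge\beta(\varepsilon')^6=\Omega(\varepsilon'^{\,25})$, in both cases the expected gain is
$$\Omega(\varepsilon'^{\,25})m'=\Omega(\varepsilon'^{\,24})\Delta'=\Omega(\varepsilon^{25})m .\qquad ∎$$
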